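\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\rt}{\widetilde{\rho}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}

\title{Data-Dependent Sketches for Tensor Products\\ of Any Order in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{TensorSketch} and its complex variants compress a product $x_1\otimes\cdots\otimes x_p$ without forming it, with a variance that is exponential in $p$. Recursive sketches and leverage score sampling reduce the dependence on $p$ to a polynomial. In all of these methods the order $p$ multiplies the sketch dimension in the running time.

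We show that the order costs only logarithmic factors beyond reading the input, if the sketch may depend on the data. Consider $n$ products of $p$ arbitrary vectors in $\R^d$, with $\nnz(X)$ nonzero input entries in total. Suppose that their Gram matrix $K$ has statistical dimension at most $s$ at a regularization level $\lambda>0$. We compute features of dimension $\Ot(s/\varepsilon^2)$ that give an $(\varepsilon,\lambda)$-spectral approximation of $K$ with high probability. In exact arithmetic the expected time is $\Ot(\varepsilon^{-2}(\nnz(X)+ns))$. The hidden factors are polylogarithmic in $n,p,d,1/\varepsilon$ and $\tr K/\lambda$, with large exponents. The main step reduces the order of the tensors from $p$ to a polylogarithm while nearly preserving their sparsity and their Gram matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

A product of $p$ kernels has the tensor product of their feature vectors as its feature vector, because
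\[
\ip{x_1\otimes\cdots\otimes x_p}{y_1\otimes\cdots\otimes y_p}=\prod_{i=1}^p\ip{x_i}{y_i}.
\]
The polynomial kernel is the case of equal factors. Distinct factors arise when several views of an object are combined, and in kernels that are products over coordinates, such as $\prod_i(1+u_iv_i)$. In the latter case $p$ is the dimension of the data.

These features have $d^p$ coordinates and must be compressed implicitly. The random features of Kar and Karnick~\cite{KK} and the \texttt{TensorSketch} of Pham and Pagh~\cite{PP} do so with variance $O(3^p/D)$ on unit inputs, where $D$ is the sketch dimension. Complex random variables lower the base to $2$. This was shown by Wacker et al.~\cite{WOF} for dense sketches and by Sharma et al.~\cite{SKPK} for \texttt{TensorSketch}.

For regression and related tasks one wants a spectral approximation of the whole $n\times n$ kernel matrix, with $D$ close to its statistical dimension $s$. At constant accuracy, Ahle et al.~\cite{Ahle} obtain dimension $\Ot(p^4s)$ in time $\Ot(p^4\nnz(X)+p^5ns)$. Woodruff and Zandieh~\cite{WZ22} use data-dependent sampling to obtain dimension $\Ot(s)$ in time $\Ot(\nnz(X)+\mathrm{poly}(p)\,ns^2)$. The input has size $\nnz(X)$ and the output has size about $ns$. This line of work therefore leads to the question of whether the order has to cost anything more.

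There is a simple reason to expect a cost of $ps$ per point. Any one of the $p$ factors may carry all the variation in the data. A linear sketch that compresses each factor separately, without looking at the data, must then reserve about $s$ coordinates for every factor.

\medskip\noindent\textbf{Contributions.}
We give a data-dependent sketch of dimension $\Ot(s/\varepsilon^2)$ with expected running time $\Ot(\varepsilon^{-2}(\nnz(X)+ns))$, for any $\lambda>0$ (Theorem~\ref{thm:main}). The factors may all be different. The hidden terms are polylogarithmic in $n,p,d,1/\varepsilon$ and $\tr K/\lambda$. For constant $\varepsilon$, the time is thus the size of the input plus the size of the output, up to those terms.

The sketch rests on an order reduction (Corollary~\ref{cor:order}). If two unit product tensors have an inner product that is not negligible, then the squared sines of the angles between their factors have a logarithmic sum. Expand a tensor around a nearby center, factor by factor. Up to a negligible error, only polylogarithmically many factors deviate from the center in each term. A random coloring separates these factors, and each color class can then be merged into one factor.

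The difficulty is that different points need different centers. We cannot simply assign each point to a cluster. If two almost equal points go to different clusters, a block of the kernel matrix that is almost of rank one acquires rank two, and the spectral guarantee is lost. We instead split the tensor space itself by a linear isometry. A point near a cluster boundary is divided between the two sides by a complex filter, and each part is a short sum of product tensors. The length of this sum does not depend on the cluster radius, whereas the chance of meeting a boundary decreases with the radius. For a polylogarithmic radius, each point produces $O(1)$ product tensors in expectation.

\medskip\noindent\textbf{Implications of our results.}
The theorem applies to any product of kernels with explicit finite feature maps. Spectral approximation is the hypothesis behind the standard risk and preconditioning guarantees for kernel ridge regression~\cite{AKMMVZ}. Repeated factors need to be stored only once, which covers the polynomial kernel (Corollary~\ref{cor:repeat}). The algorithm can also run in one pass, emitting each feature vector before it reads the next point. Each point is then charged for the densest point seen so far.

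\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes notation and states the results that we cite. Section~\ref{sec:main} defines the sketch and derives its guarantees from five lemmas. Section~\ref{sec:conclusion} lists open questions. The lemmas are proved in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

Avron et al.~\cite{ANW} proved that \texttt{TensorSketch} is a subspace embedding whose dimension is exponential in $p$. Ahle et al.~\cite{Ahle} arranged sketches of order two in a tree and obtained polynomial dependence. We apply their sketch after the order has been reduced. Recent analyses of oblivious sketches include Khatri--Rao embeddings~\cite{BM} and tensor train sketches whose parameters scale linearly with the order~\cite{CDF}. For equal factors, Song et al.~\cite{SWYZ} obtain dimension $\Ot(n/\varepsilon^2)$ in time $\Ot(p^2n^2/\varepsilon^2+nd)$.

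The closest work is that of Woodruff and Zandieh~\cite{WZ20,WZ22}. They study the same problem and also allow dependence on the data. They sample rows of the $d^p\times n$ feature matrix by ridge leverage scores. Recursive Nystr\"om sampling~\cite{MM} applies to every kernel, but it evaluates about $ns$ kernel entries, and each evaluation reads all $p$ factors. Table~\ref{tab} compares the bounds.

Several of our ingredients are known in other settings. Expansion around cluster centers underlies the fast Gauss transform~\cite{GS}. Tensors that deviate from a product in few factors are the almost product states of quantum information~\cite{Renner}. Our choice of centers follows online facility location~\cite{Meyerson}, the random radii follow low-diameter decompositions~\cite{LS,Bartal}, and the merging step is color coding~\cite{AYZ}. Partitions of unity whose squares sum to one are familiar from IMS localization~\cite{Simon}. Our main technical contribution is such a partition of the tensor space that can be applied to product tensors at polylogarithmic overhead.

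\section{Preliminaries}\label{sec:prelim}

\textbf{Notation:}
We write $\ii=\sqrt{-1}$ and $[n]=\{1,\dots,n\}$, and $b_1,b_2,\dots$ are standard basis vectors. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Inner products are conjugate linear in the first argument. Let $\cH=(\C^d)^{\otimes p}$. A \emph{unit product} is a tensor $z=z_1\otimes\cdots\otimes z_p$ with all $\|z_i\|=1$. Product tensors are stored by their factors, and we put $\nnz(z)=\sum_i\nnz(z_i)$. Arithmetic, elementary functions, and draws from uniform, exponential and binomial distributions have unit cost.

\begin{definition}[Tensor product kernel]
The input $X$ consists of $n$ nonzero real product tensors of order $p$ with factors in $\R^d$, fixed before the algorithm draws its randomness. After normalizing the factors, we write them as $w_\alpha x_\alpha$ for $\alpha\in[n]$. Here $w_\alpha>0$ and $x_\alpha=x_{\alpha,1}\otimes\cdots\otimes x_{\alpha,p}$ is a unit product. The kernel matrix is $K_{\alpha\beta}=w_\alpha w_\beta\ip{x_\alpha}{x_\beta}$, and $\nnz(X)=\sum_\alpha\nnz(x_\alpha)$. The \emph{mass} of a set of points is the sum of their $w_\alpha^2$.
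\end{definition}

\begin{definition}[Spectral approximation~\cite{AKMMVZ}]
The statistical dimension of $A\succeq0$ is $s_\lambda(A)=\tr A(A+\lambda I)^{-1}$, and $s_0(A)$ is its rank. A matrix $A'$ is an $(\varepsilon,\lambda)$-spectral approximation of $A$ if
\[
(1-\varepsilon)(A+\lambda I)\preceq A'+\lambda I\preceq(1+\varepsilon)(A+\lambda I).
\]
\end{definition}

By interlacing, passing to a principal submatrix does not increase $s_\lambda$. For $n\times n$ matrices $A,A'\succeq0$ and $\lambda>0$, the definition and Weyl's inequality give
\begin{equation}\label{eq:sd}
s_\lambda(A)\ge\frac{\tr A}{\|A\|+\lambda},\qquad
|s_\lambda(A)-s_\lambda(A')|\le\frac{n\|A-A'\|}{\lambda}.
\end{equation}

\begin{definition}[Complex-to-Real conversion~\cite{WOF}]
For a complex matrix $W$, let $\mathrm{CtR}(W)$ be $\operatorname{Re}W$ stacked on top of $\operatorname{Im}W$. Then $\|\mathrm{CtR}(W)v\|=\|Wv\|$ for every real $v$.
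\end{definition}

\begin{fact}[Recursive sketch; Ahle et al.~{\cite[Theorem 3]{Ahle}}]\label{fact}
Let $k,d',n'$ be positive integers, let $\mu\ge1$ and let $\eta,\delta\in(0,1)$. There is a random real matrix $\Pi$ with $m\le\mu\Delta$ rows acting on $(\R^{d'})^{\otimes k}$, where $\Delta=\mathrm{poly}(k,1/\eta,\log(\mu n'd'/\delta))$, with the following properties.
\begin{enumerate}
\item[(i)] Fix $\lambda\ge0$ and a real matrix $A$ with $n'$ columns and $s_\lambda(A^\top A)\le\mu$. With probability at least $1-\delta$, the matrix $(\Pi A)^\top\Pi A$ is an $(\eta,\lambda)$-spectral approximation of $A^\top A$.
\item[(ii)] For a real or complex product tensor $z$, the vector $\Pi z$ is computed in time $(\nnz(z)+\mu)\Delta$.
\item[(iii)] $\E\,\Pi^\top\Pi=I$, and $\|\Pi\|^2\le(d'm^2)^{2k}$ always.
\end{enumerate}
\end{fact}

The cited theorem has failure probability $1/\mathrm{poly}(n')$, and padding $A$ with zero columns gives (i). The other two properties come from its construction. The map is a binary tree with at most $2k$ leaves, with independent OSNAP matrices at the leaves and independent TensorSRHT matrices at the inner nodes. Each leaf reads one factor, so the factors need not be equal. Each node matrix $S$ has unit columns and satisfies $\E S^\top S=I$. We draw the columns of the leaf matrices only when they are first used.

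We also use the matrix Hoeffding inequality~\cite[Theorem 1.3]{Tropp} in the following form. For independent, identically distributed $n\times n$ matrices with $0\preceq G_j\preceq\tau I$,
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\Big\|\frac1M\sum_{j=1}^MG_j-\E G_1\Big\|\ge\varepsilon\Big]\le2n\exp\big(-M\varepsilon^2/(8\tau^2)\big).
\end{equation}

\begin{definition}[Count operator and distance]
Let $v$ be a unit product. For $S\subseteq[p]$, let $\cH_S$ be the tensor product of the spaces $v_i^\perp$ for $i\in S$ and $\C v_i$ for $i\notin S$. These subspaces form an orthogonal decomposition of $\cH$. The \emph{count operator} $C_v$ is multiplication by $|S|$ on $\cH_S$. The \emph{distance} between unit products $z$ and $v$ is
\[
\rho(z,v)=\Big(\sum_{i=1}^p\big(1-|\ip{z_i}{v_i}|^2\big)\Big)^{1/2}
=\Big(\frac12\sum_{i=1}^p\|z_iz_i^*-v_iv_i^*\|_F^2\Big)^{1/2}.
\]
The second expression shows that $\rho$ satisfies the triangle inequality.
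\end{definition}

\section{Localized \texttt{TensorSketch}}\label{sec:main}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Algorithm}&\textbf{Dimension}&\textbf{Sketching time}&\textbf{Oblivious}\\
\midrule
Localized \texttt{TensorSketch} (Theorem~\ref{thm:main})&$s$&$\nnz(X)+ns$&no\\
Leverage score sampling~\cite{WZ22}&$s$&$\nnz(X)+\mathrm{poly}(p)\,ns^2$&no\\
Recursive Nystr\"om~\cite{MM}&$s$&$npds+ns^2$&no\\
Recursive sketch~\cite[Theorem 3]{Ahle}&$p^4s$&$p^4\nnz(X)+p^5ns$&yes\\
Recursive sketch~\cite[Theorem 1]{Ahle}&$ps^2$&$\nnz(X)+p^2ns^2$&yes\\
\texttt{TensorSketch}~\cite{PP,ANW}&$3^ps^2$&$\nnz(X)+p\,3^pns^2$&yes\\
\bottomrule
\end{tabular}
\caption{Bounds for spectral approximation of the Gram matrix of $n$ product tensors of order $p$, at constant accuracy and without logarithmic factors. Here $\nnz(X)$ counts the entries of all $p$ factors.}
\label{tab}
\end{table}

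The sketch has three stages. It chooses centers (Definition~\ref{def:centers}), distributes each point among nearby centers (Definition~\ref{def:loc}), and reduces the order before sketching (Definition~\ref{def:sketch}).

The algorithm is given $\varepsilon$, $\lambda$, a bound $s\in[1,n]$ on $s_\lambda(K)$, and a number
\[
N\ge\max\{n,\,p,\,d,\,1/\varepsilon,\,\tr K/\lambda\}.
\]
We take $N$ larger than a suitable absolute constant. From now on $\Ot$ hides a fixed power of $\log N$. Set
\begin{gather*}
L=\lceil20\ln N\rceil,\qquad \Gamma=20L^2,\qquad P=60\Gamma,\qquad T=2PL+1,\\
R=4\Gamma TL,\qquad J=16R^2,\qquad \kappa=J^2,\qquad M=\lceil5000L/\varepsilon^2\rceil.
\end{gather*}
Clusters will have radius about $R$ and a boundary of width $2\Gamma$. The reduced order will be about $\kappa=O(L^{24})$.

\begin{definition}[Centers]\label{def:centers}
Put $u_\alpha=2^{-1/2}\sum_{i}b_i\otimes x_{\alpha,i}\otimes x_{\alpha,i}$, so that $\|u_\alpha-u_\beta\|=\rho(x_\alpha,x_\beta)$. Draw $\Pi_0$ from Fact~\ref{fact} with $k=3$, $d'=\max\{p,d\}$, $n'=\mu=1$, $\eta=1/(4R)$ and $\delta=N^{-5}$. Let
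\[
\rt(x_\alpha,x_\beta)=\|\Pi_0u_\alpha-\Pi_0u_\beta\|.
\]
Process the points in order. \emph{Mark} $\alpha$ independently with probability $\min\{1,Lw_\alpha^2/(\varepsilon^2\lambda)\}$. A marked point becomes a \emph{center} unless an earlier center is within $\rt$-distance $3L$. After this, $\alpha$ is \emph{kept} if some existing center is within $\rt$-distance $5L$, and is \emph{dropped} otherwise.

Denote the centers by $v^1,v^2,\dots$ in order of creation. Center $c$ receives the radius $a_c=R+4\Gamma T\xi_c$, where the $\xi_c$ are independent exponential variables of mean one.
\end{definition}

We call $\rt$ \emph{accurate} if $|\rt-\rho|\le\rho/(4R)$ on all pairs of input points. By Fact~\ref{fact}(i) with $\lambda=0$, this holds with probability at least $1-N^{-3}$.

The boundary of a cluster is handled by the complex filter
\[
f(u)=\frac1{1+\ii e^u},\qquad\text{which satisfies}\qquad |f(u)|^2+|1-f(u)|^2=1\quad(u\in\R).
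\]
Near the origin we replace it by the trigonometric polynomial
\[
h(u)=\frac12+\sum_{k\text{ odd},\ |k|\le PL}\frac{2\pi\ii\,e^{-\pi\omega_k/2}}{P\sinh(\pi\omega_k)}\,e^{\ii\omega_ku},
\qquad \omega_k=\frac{2\pi k}{P}.
\]
For each center define
\[
F_c=f\Big(\frac{C_{v^c}-a_c^2}{R}\Big),\qquad \widehat F_c=h\Big(\frac{C_{v^c}-a_c^2}{R}\Big).
\]
The operator $\widehat F_c$ is a linear combination of at most $T$ operators $e^{\ii\theta C_{v^c}}$. Each of them maps unit products to unit products (Lemma~\ref{lem:geom}).

\begin{definition}[Localization mapping]\label{def:loc}
Let $\alpha$ be kept. Start with $y=0\in\C^n\otimes\cH$ and $r=x_\alpha$, and scan the centers $c=1,2,\dots$ in order.
\begin{itemize}
\item If $\rt(x_\alpha,v^c)\ge a_c+\Gamma$, then $c$ \emph{misses} $\alpha$. Do nothing.
\item If $\rt(x_\alpha,v^c)\le a_c-\Gamma$, then $c$ \emph{covers} $\alpha$. Add $b_c\otimes r$ to $y$, set $r=0$, and stop.
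\item Otherwise $c$ \emph{cuts} $\alpha$. Add $b_c\otimes\widehat F_cr$ to $y$, and replace $r$ by $(I-\widehat F_c)r$.
\end{itemize}
Both $r$ and $y$ are stored as linear combinations of product tensors. Since $5L\le R-\Gamma$, the scan stops at a center that already exists. Let $y_\alpha$ be the final value of $y$, and let $t_\alpha$ be the number of cuts. For a dropped point put $y_\alpha=0$ and $t_\alpha=0$.
\end{definition}

\begin{definition}[Localized \texttt{TensorSketch} mapping]\label{def:sketch}
Let $v$ be a unit product and let $\chi:[p]\to[\kappa]$ be a coloring. For a product tensor $z$, put $\zeta_i=\ip{v_i}{z_i}$. For each color $\ell$ define $z^{[\ell]}\in\C\oplus(\C^d)^p$ as follows. Its first coordinate is $\prod_{\chi(i)=\ell}\zeta_i$. Its $i$-th block is zero if $\chi(i)\ne\ell$, and otherwise equals
\[
(z_i-\zeta_iv_i)\prod_{i'\ne i,\ \chi(i')=\ell}\zeta_{i'}.
\]
The map $z\mapsto z^{[1]}\otimes\cdots\otimes z^{[\kappa]}$ is multilinear in $z_1,\dots,z_p$, so it defines a linear map $A_{v,\chi}$ on $\cH$.

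Let $\psi(j)$ be the probability that $j$ independent uniform colors are distinct. Put
\[
g(j)=\psi\big(j\bmod(J+1)\big)^{-1/2},\qquad B_{v,\chi}=A_{v,\chi}\,g(C_v).
\]
Define $B_\chi(b_c\otimes z)=b_c\otimes B_{v^c,\chi}z$ for each center $c$, and let $B_\chi$ vanish for unused indices $c$.

Draw independent uniform colorings $\chi_1,\dots,\chi_M$. Draw independent $\Pi_1,\dots,\Pi_M$ from Fact~\ref{fact} with $k=\kappa+1$, $d'=\max\{n,1+pd\}$, $n'=2n$, $\mu=18s$, $\eta=1/2$ and $\delta=\exp(-L^{26})$. The sketch of point $\alpha$ is
\[
Z_\alpha=\frac{w_\alpha}{\sqrt M}\,\mathrm{CtR}\Big(\bigoplus_{j=1}^M\Pi_jB_{\chi_j}y_\alpha\Big).
\]
\end{definition}

The first two lemmas describe the count operator and the filter. The next three give the guarantees of the three stages.

\begin{lemma}[Count operator]\label{lem:geom}
Let $z,v$ be unit products and let $\rho=\rho(z,v)$.
\begin{enumerate}
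\item[(a)] $|\ip{z}{v}|\le e^{-\rho^2/2}$.
\item[(b)] There is a random integer $\nu\ge0$ with $\|\varphi(C_v)z\|^2=\E|\varphi(\nu)|^2$ for every function $\varphi$. It satisfies $\Pr[|\sqrt\nu-\rho|\ge t]\le2e^{-t^2}$ for all $t\ge0$.
\item[(c)] For real $\theta$, the tensor $e^{\ii\theta C_v}z$ is a unit product whose $i$-th factor is a linear combination of $z_i$ and $v_i$. Its distance from $z$ is at most $|\theta|\rho$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Filter]\label{lem:filter}
We have $|h|\le6$ on $\R$, and $|h(u)-f(u)|\le e^{-L}$ for real $|u|\le15\Gamma$. Each of $h$ and $1-h$ has at most $T$ terms, and the moduli of its coefficients sum to at most $T$.
\end{lemma}

\begin{lemma}[Centers]\label{lem:centers}
Fix an accurate $\rt$. The expected number of centers is at most $2s+2+3Ls/\varepsilon^2$. With probability at least $1-ne^{-L}$, the principal submatrix $K_{\rm drop}$ of the dropped points satisfies $\|K_{\rm drop}\|\le2\varepsilon^2\lambda$.
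\end{lemma}

\begin{lemma}[Localization]\label{lem:loc}
Fix $\rt$ and the marks.
\begin{enumerate}
\item[(a)] For every $\alpha$ and $j\ge0$, we have $\Pr[t_\alpha\ge j]\le(2T)^{-j}$. The tensor $y_\alpha$ is a combination of at most $3T^{t_\alpha}$ terms $b_c\otimes z$, with $z$ a unit product. The moduli of the coefficients sum to at most $3T^{t_\alpha}$.
\item[(b)] Suppose that $\rt$ is accurate, that all $a_c\le2R$, and that all $T^{t_\alpha}\le N^4$. Then every such term has $\rho(z,v^c)\le3R$. Moreover, there is a linear isometry $V:\cH\to(\C^n\otimes\cH)\oplus\cH$ such that $\|(y_\alpha,0)-Vx_\alpha\|\le N^{-14}$ for all kept $\alpha$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Coloring]\label{lem:color}
For every unit product $v$ and a uniform coloring $\chi$,
\[
\|B_{v,\chi}\|^2\le2,\qquad 0\preceq I-\E_\chi B_{v,\chi}^*B_{v,\chi}\preceq\mathbf 1[C_v>J].
\]
For a product tensor $z$, the tensor $B_{v,\chi}z$ is a sum of $J+1$ product tensors of order $\kappa$. Each has $O(\kappa+\nnz(z)+\nnz(v))$ nonzero entries in its factors and is computed in time of that order.
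\end{lemma}

\begin{theorem}\label{thm:main}
Let $K$ be the kernel matrix of $n$ nonzero real product tensors of order $p$. Let $\lambda>0$ and $0<\varepsilon\le1/2$, and let $s$ and $N$ be as above. Localized \texttt{TensorSketch}, run with accuracy parameter $\varepsilon/6$, outputs $Z\in\R^{D\times n}$ with $D=\Ot(s/\varepsilon^2)$. With probability at least $1-1/N$,
\[
(1-\varepsilon)(K+\lambda I)\preceq Z^\top Z+\lambda I\preceq(1+\varepsilon)(K+\lambda I).
\]
The column $Z_\alpha$ depends only on the first $\alpha$ points, the given parameters and the randomness. The expected total time is
\[
\Ot\Big(\varepsilon^{-2}\sum_{\alpha=1}^n\big(s+\max_{\beta\le\alpha}\nnz(x_\beta)\big)\Big).
\]
If the points are first sorted by increasing $\nnz$, this is $\Ot\big(\varepsilon^{-2}(\nnz(X)+ns)\big)$.
\end{theorem}

\begin{proof}
In this proof and in the appendix, $\varepsilon$ denotes the parameter of the algorithm. Thus $N^{-2}\le\varepsilon\le1/12$, and we must prove an error of at most $6\varepsilon$.

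Lemma~\ref{lem:loc}(a) gives $\E T^{t_\alpha}\le2$, and $\Pr[a_c>2R]=e^{-L}$. By Markov's inequality and a union bound, the hypotheses of Lemma~\ref{lem:loc}(b) and the bound on $K_{\rm drop}$ hold together with probability at least $1-4N^{-3}$. Fix such an outcome. The pairs $(\chi_j,\Pi_j)$ are independent of it.

\medskip\noindent\textbf{Localization.}
Let $H=K+\lambda I$. Let $\Phi$ have columns $w_\alpha x_\alpha$, and let $\Phi_{\rm drop}$ be $\Phi$ with the kept columns set to zero. Then $\|\Phi H^{-1/2}\|\le1$ and $\|\Phi H^{-1/2}\|_F\le\sqrt s$. Since $\|K_{\rm drop}\|\le2\varepsilon^2\lambda$, inequality~\eqref{eq:sd} gives $\tr K_{\rm drop}\le3\lambda s$. Hence
\[
\|\Phi_{\rm drop}H^{-1/2}\|\le\sqrt2\,\varepsilon,\qquad\|\Phi_{\rm drop}H^{-1/2}\|_F\le\sqrt{3s}.
\]
Put $Y=[w_1y_1,\dots,w_ny_n]H^{-1/2}$, and identify $y$ with $(y,0)$. By Lemma~\ref{lem:loc}(b),
\[
\|Y-V(\Phi-\Phi_{\rm drop})H^{-1/2}\|_F\le N^{-14}\sqrt{\tr K/\lambda}\le N^{-13}.
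\]
So $Y-V\Phi H^{-1/2}$ has operator norm at most $3\varepsilon/2$ and Frobenius norm at most $2\sqrt s$. As $V$ is an isometry,
\begin{equation}\label{eq:Y}
\|Y\|\le2,\qquad\|Y\|_F\le3\sqrt s,\qquad\|Y^*Y-H^{-1/2}KH^{-1/2}\|\le4\varepsilon.
\end{equation}

\medskip\noindent\textbf{Expectation.}
Let $Q_j=B_{\chi_j}Y$ and $G_j=(\Pi_jQ_j)^*\Pi_jQ_j$. By Fact~\ref{fact}(iii), $\E G_j=Y^*\E[B_\chi^*B_\chi]Y$. Consider the projection $\Theta=\sum_cb_cb_c^\top\otimes\mathbf 1[C_{v^c}>J]$. Every term $b_c\otimes z$ of $y_\alpha$ has $\rho(z,v^c)\le3R$, while $\sqrt J=4R$. Lemma~\ref{lem:geom}(b) therefore gives $\|\Theta y_\alpha\|\le3N^4\sqrt2\,e^{-R^2/2}$. By Lemma~\ref{lem:color},
\begin{equation}\label{eq:mean}
\|\E G_j-Y^*Y\|\le\|\Theta Y\|^2\le18N^9e^{-R^2}\le\varepsilon/2.
\end{equation}

\medskip\noindent\textbf{Concentration.}
Fix $\chi_j$. By \eqref{eq:Y} and Lemma~\ref{lem:color}, $\|Q_j\|^2\le8$ and $\|Q_j\|_F^2\le18s$. The real matrix $A=[\operatorname{Re}Q_j,\operatorname{Im}Q_j]$ satisfies $AA^\top=\operatorname{Re}(Q_jQ_j^*)$. Thus $\|A\|^2\le8$ and $s_1(A^\top A)\le\|A\|_F^2\le18s$. By Fact~\ref{fact}(i) with $\lambda=1$, with probability at least $1-\delta$,
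\[
\|G_j\|\le2\|\Pi_jA\|^2\le2\big(\tfrac32\cdot9-1\big)=25.
\]
Put $G_j'=G_j\mathbf 1[\|G_j\|\le25]$. Each $\Pi_j$ has at most $NL^{O(1)}$ rows and order $O(L^{24})$, so Fact~\ref{fact}(iii) gives $\|G_j\|\le\exp(O(L^{25}))$ always. Since $\delta=\exp(-L^{26})$, we get $\|\E G_j-\E G_j'\|\le\varepsilon/2$.

Apply \eqref{eq:hoeffding} with $\tau=25$. With probability at least $1-M\delta-2ne^{-L}$, every $G_j$ equals $G_j'$ and their average is within $\varepsilon$ of $\E G_1'$. Together with \eqref{eq:Y} and \eqref{eq:mean}, this gives
\[
\Big\|\frac1M\sum_{j=1}^MG_j-H^{-1/2}KH^{-1/2}\Big\|\le6\varepsilon.
\]
The real part of the average is $H^{-1/2}Z^\top ZH^{-1/2}$. This proves the spectral bound, and the total failure probability is below $1/N$. The dimension is $2M\cdot\Ot(s)=\Ot(s/\varepsilon^2)$.

\medskip\noindent\textbf{Time Complexity.}
We no longer condition on any event. Put $\sigma_\alpha=\max_{\beta\le\alpha}\nnz(x_\beta)$, and note that $\sigma_\alpha\ge p$. Computing $\Pi_0u_\alpha$ takes time $\Ot(\sigma_\alpha)$, and each value of $\rt$ then costs $\Ot(1)$. The expected number of centers is $\Ot(s/\varepsilon^2)$ by Lemma~\ref{lem:centers}, since an inaccurate $\rt$ contributes at most $nN^{-3}$. So all scans of the centers together take expected time $\Ot(ns/\varepsilon^2)$.

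Point $\alpha$ uses only centers among the first $\alpha$ points. By Lemma~\ref{lem:geom}(c), each product tensor that it generates has at most $(t_\alpha+1)\sigma_\alpha$ nonzero entries in its factors. There are $O(T^{t_\alpha})$ such tensors. By Lemma~\ref{lem:color} and Fact~\ref{fact}(ii), the time needed for $y_\alpha$ and $Z_\alpha$ is
\[
(t_\alpha+1)T^{t_\alpha}\cdot M\cdot\Ot(\sigma_\alpha+s).
\]
Finally, $\E[(t_\alpha+1)T^{t_\alpha}]\le\sum_{j\ge0}(j+1)2^{-j}=4$.
\end{proof}

\begin{remark}
Compared with~\cite{WZ22}, Theorem~\ref{thm:main} replaces $\mathrm{poly}(p)\,ns^2$ by $ns$. Their method has two properties that ours lacks: it outputs a sample of rows, and its $\nnz(X)$ term carries no factor $\varepsilon^{-2}$. Our logarithmic exponents have not been optimized and are far too large for practical use. We report no experiments.
\end{remark}

The order reduction can be stated separately from the final sketch.

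\begin{corollary}[Order reduction]\label{cor:order}
Under the hypotheses of Theorem~\ref{thm:main}, one can compute $n$ complex tensors of order $O(\log^{24}N)$ whose Gram matrix is an $(\varepsilon,\lambda)$-spectral approximation of $K$ with probability at least $1-1/N$. In expectation, each is a sum of $\Ot(\varepsilon^{-2})$ product tensors, all their factors together have $\Ot(\varepsilon^{-2}\nnz(X))$ nonzero entries, and the time is $\Ot(\varepsilon^{-2}(\nnz(X)+ns))$.
\end{corollary}

\begin{proof}
Sort the points, and output $w_\alpha M^{-1/2}\sum_jb_j\otimes B_{\chi_j}y_\alpha$, which has order $\kappa+2$. The preceding proof applies with $\Pi_j=I$, in which case $\|G_j\|\le8$ always.
\end{proof}

\begin{corollary}[Repeated factors]\label{cor:repeat}
Suppose that $x_\alpha=x_{\alpha,1}^{\otimes p_1}\otimes\cdots\otimes x_{\alpha,q}^{\otimes p_q}$, with the same multiplicities for all $\alpha$, and let $p=\sum_ip_i$. Then Theorem~\ref{thm:main} holds with $\nnz$ counting each of the $q$ vectors once. In particular, for the polynomial kernel ($q=1$) the degree enters the dimension and the time only through $s$ and $\log N$.
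\end{corollary}

\begin{proof}
By the formula for $e^{\ii\theta C_v}z$ in Appendix~\ref{app}, every product tensor that we generate in $\cH$ has equal factors within each of the $q$ groups. We store one factor per group. For distances we use $u_\alpha=2^{-1/2}\sum_{i\le q}\sqrt{p_i}\,b_i\otimes x_{\alpha,i}\otimes x_{\alpha,i}$.

Let $p_{i\ell}$ be the number of positions in group $i$ with color $\ell$. The corresponding $p_{i\ell}$ blocks of $z^{[\ell]}$ are equal. Replace them by one copy multiplied by $\sqrt{p_{i\ell}}$. This is a linear isometry on the subspace of vectors with that pattern of blocks, and it depends only on the coloring. It therefore leaves $Q_j^*Q_j$ unchanged, and the proof of Theorem~\ref{thm:main} applies. The new factors depend on the coloring only through the multinomial counts $p_{i\ell}$, which we draw directly. Powers are computed by repeated squaring.
\end{proof}

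\section{Conclusion}\label{sec:conclusion}

For regularized spectral approximation at constant accuracy, a data-dependent sketch can handle product tensors of any order in time nearly linear in the input and output. The reason is that the span of $n$ product tensors can be split isometrically, up to a small error, into pieces on which only polylogarithmically many factors vary at once.

Two questions remain. The first is whether an oblivious sketch can reach time $\Ot(\nnz(X)+ns)$ for distinct factors. Our centers come from the data, and we have no lower bound for general oblivious maps. The second is whether tensor trains of small bond dimension admit a similar order reduction. This would need a substitute for the count operator, whose exponentials preserve product tensors.

\begin{thebibliography}{99}\small
\bibitem{Ahle} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. \emph{SODA}, 2020. Theorem numbers refer to arXiv:1909.01410.
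\bibitem{AYZ} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 42, 1995.
\bibitem{AKMMVZ} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.
\bibitem{ANW} H.~Avron, H.~L. Nguyen and D.~P. Woodruff. Subspace embeddings for the polynomial kernel. \emph{NIPS}, 2014.
\bibitem{Bartal} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \emph{FOCS}, 1996.
\bibitem{BM} L.~Beretta and C.~Musco. A tight analysis of Khatri--Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.
\bibitem{CDF} P.~Cazeaux, M.-S. Dupuy and R.~Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
\bibitem{GS} L.~Greengard and J.~Strain. The fast Gauss transform. \emph{SIAM Journal on Scientific and Statistical Computing}, 12, 1991.
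\bibitem{KK} P.~Kar and H.~Karnick. Random feature maps for dot product kernels. \emph{AISTATS}, 2012.
\bibitem{LS} N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13, 1993.
\bibitem{Meyerson} A.~Meyerson. Online facility location. \emph{FOCS}, 2001.
\bibitem{MM} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. \emph{NIPS}, 2017.
\bibitem{PP} N.~Pham and R.~Pagh. Fast and scalable polynomial kernels via explicit feature maps. \emph{KDD}, 2013.
\bibitem{Renner} R.~Renner. Symmetry of large physical systems implies independence of subsystems. \emph{Nature Physics}, 3, 2007.
\bibitem{SKPK} A.~Sharma, M.~A. Khan, R.~Pratap and K.~Kang. Improving TensorSketch using complex random variables. \emph{UAI}, 2026. arXiv:2608.10523.
\bibitem{Simon} B.~Simon. Semiclassical analysis of low lying eigenvalues I. \emph{Annales de l'Institut Henri Poincar\'e A}, 38, 1983.
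\bibitem{SWYZ} Z.~Song, D.~P. Woodruff, Z.~Yu and L.~Zhang. Fast sketching of polynomial kernels of polynomial degree. \emph{ICML}, 2021.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{WOF} J.~Wacker, R.~Ohana and M.~Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. \emph{AISTATS}, 2023.
\bibitem{WZ20} D.~P. Woodruff and A.~Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. \emph{ICML}, 2020.
\bibitem{WZ22} D.~P. Woodruff and A.~Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas in Section~\ref{sec:main}}\label{app}

\subsection{The Count Operator and the Filter}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
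Put $q_i=1-|\ip{v_i}{z_i}|^2$, so that $\sum_iq_i=\rho^2$. Part (a) follows from $\prod_i(1-q_i)\le e^{-\rho^2}$.

For (b), the projection of $z$ on $\cH_S$ has squared norm $\prod_{i\in S}q_i\prod_{i\notin S}(1-q_i)$. So we may take $\nu$ to be a sum of independent Bernoulli variables with means $q_i$. The case $\rho=0$ is trivial. Otherwise the Chernoff bound for either tail at a level $b\ge0$ is $\exp(-(b\ln(b/\rho^2)-b+\rho^2))$. The inequality $\ln x\ge1-1/x$ at $x=\sqrt b/\rho$ gives
\[
b\ln(b/\rho^2)-b+\rho^2\ge(\sqrt b-\rho)^2,
\]
which also holds for $b=0$. Take $\sqrt b=\rho+t$ and, when $t\le\rho$, also $\sqrt b=\rho-t$.

For (c), the operator $e^{\ii\theta C_v}$ is a tensor product of unitaries, and
\[
e^{\ii\theta C_v}z=\bigotimes_{i=1}^p\Big(\ip{v_i}{z_i}v_i+e^{\ii\theta}\big(z_i-\ip{v_i}{z_i}v_i\big)\Big).
\]
The inner product of $z_i$ with the $i$-th factor is $1-q_i+q_ie^{\ii\theta}$. We have
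\[
1-|1-q_i+q_ie^{\ii\theta}|^2=2q_i(1-q_i)(1-\cos\theta)\le q_i\theta^2,
\]
and summing over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
On the strip $|\operatorname{Im}u|\le1$ we have $|1+\ii e^u|\ge\cos(1)\max\{1,|e^u|\}$. Hence $f$ is analytic there, and
\[
|f(u)|\le2\min\{1,e^{-\operatorname{Re}u}\},\qquad|1-f(u)|\le2\min\{1,e^{\operatorname{Re}u}\}.
\]
The difference $f_0(u)=f(u)-f(u+P/2)$ therefore satisfies
\[
|f_0(u)|\le4\exp\big(-\operatorname{dist}(\operatorname{Re}u,[-P/2,0])\big).
\]
Let $f_1(u)=\sum_{j\in\mathbb Z}f_0(u+jP)$. At most one of the points $\operatorname{Re}u+jP$ is at distance less than $P/4$ from $[-P/2,0]$. So $f_1$ is analytic, $P$-periodic and bounded by $5$ on the strip. For real $|u|\le P/4=15\Gamma$, the same estimates give $|f_1(u)-f(u)|\le10e^{-P/4}$.

The Fourier coefficients of $f_1$ are $\gamma_k=P^{-1}\int_\R f_0(u)e^{-\ii\omega_ku}\,du$. The Fourier transform of the logistic density, shifted by $\ii\pi/2$, gives
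\[
\int_\R f'(u)e^{-\ii\omega u}\,du=-\frac{\pi\omega\,e^{-\pi\omega/2}}{\sinh(\pi\omega)}.
\]
It follows that $\gamma_0=1/2$ and that, for $k\ne0$,
\[
\gamma_k=\big(1-(-1)^k\big)\frac{\ii\pi\,e^{-\pi\omega_k/2}}{P\sinh(\pi\omega_k)}.
\]
Thus $h$ is the Fourier series of $f_1$ truncated to $|k|\le PL$. Shifting the contour within the strip gives $|\gamma_k|\le5e^{-2\pi|k|/P}$. Hence $|h-f_1|=O(Pe^{-2\pi L})$ on $\R$, and $\sum_k|\gamma_k|=O(P)$. Since $P=1200L^2$ and $L$ is large, all the claims follow.
\end{proof}

\subsection{Analysis of the Centers}

\begin{proof}[Proof of Lemma~\ref{lem:centers}]
Let $\mathcal B(\alpha)$ be the set of points within $\rt$-distance $L$ of $\alpha$. If $\beta\notin\mathcal B(\alpha)$, then accuracy and Lemma~\ref{lem:geom}(a) give $|\ip{x_\alpha}{x_\beta}|\le e^{-L}$. For $S\subseteq[n]$, the principal submatrix $K_S$ is similar to the matrix with entries $\ip{x_\alpha}{x_\beta}w_\beta^2$. Bounding its spectral radius by the largest absolute row sum gives
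\begin{equation}\label{eq:rowsum}
\|K_S\|\le\max_{\alpha\in S}\operatorname{mass}\big(S\cap\mathcal B(\alpha)\big)+e^{-L}N\lambda.
\end{equation}
The last term is at most $\varepsilon^2\lambda$.

\medskip\noindent\textbf{Dropped points.}
List $\mathcal B(\alpha)$ in order of arrival. Once a marked member $\beta$ has been processed, there is a center within $3L$ of $\beta$, and so within $5L$ of every member. Hence all dropped members precede the first marked member. If their mass exceeds $\varepsilon^2\lambda$, then the shortest initial segment of mass above $\varepsilon^2\lambda$ contains no mark. This has probability at most $e^{-L}$. A union bound over $\alpha$ and \eqref{eq:rowsum} prove the bound on $K_{\rm drop}$.

\medskip\noindent\textbf{Number of centers.}
Call $\alpha$ heavy if $\mathcal B(\alpha)$ has mass at least $\lambda$, and light otherwise. By \eqref{eq:rowsum}, the submatrix of the light points has norm at most $2\lambda$. By \eqref{eq:sd}, their total mass is at most $3\lambda s$. The expected number of marked light points is therefore at most $3Ls/\varepsilon^2$.

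Centers are more than $3L$ apart. So the sets $\mathcal B(\alpha)$ of the heavy centers are more than $L$ apart from one another. The submatrix of $K$ on their union differs from its block diagonal part by at most $e^{-L}\tr K\le\lambda/n$ in Frobenius norm. Each block has trace at least $\lambda$, and hence statistical dimension at least $1/2$. By \eqref{eq:sd}, there are at most $2(s+1)$ heavy centers.
\end{proof}

\subsection{Analysis of the Localization Mapping}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
\textbf{Number of terms.}
Let $\alpha$ be kept, and put $d_c=\rt(x_\alpha,v^c)$. Condition on the set of centers that do not miss $\alpha$, that is, those with $a_c>d_c-\Gamma$. Their radii remain independent. Such a center cuts $\alpha$ exactly when $a_c<d_c+\Gamma$. By memorylessness, this has conditional probability at most
\[
1-\exp\Big(-\frac{2\Gamma}{4\Gamma T}\Big)\le\frac1{2T}.
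\]
The event $t_\alpha\ge j$ requires the first $j$ of these centers to cut $\alpha$, which proves the tail bound.

By Lemma~\ref{lem:filter}, after $j$ cuts both the number of terms of $r$ and the sum of the moduli of their coefficients are at most $T^j$. The same holds for the tensor added to $y$ at the $j$-th cut. Since $\sum_{j=1}^{t_\alpha}T^j+T^{t_\alpha}\le3T^{t_\alpha}$, part (a) follows.

\medskip\noindent\textbf{Distances.}
Assume the hypotheses of (b). Then $R\le a_c\le2R$ and $t_\alpha\le L$. We claim that every unit product created by the first $j$ cuts is within $19Lj$ of $x_\alpha$.

Suppose that this holds before the step at center $c$, and let $z$ be a term of $r$. Because $a_c+\Gamma\le3R$, accuracy shows that the inequalities on $\rt(x_\alpha,v^c)$ in Definition~\ref{def:loc} hold for $\rho(x_\alpha,v^c)$ up to an additive error of $1$. Also $\rho(z,x_\alpha)\le19L^2$ and $\Gamma=20L^2$. Therefore
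\begin{equation}\label{eq:cases}
\begin{aligned}
\rho(z,v^c)-a_c&\ge2L&&\text{if $c$ misses $\alpha$},\\
\rho(z,v^c)-a_c&\le-2L&&\text{if $c$ covers $\alpha$},\\
|\rho(z,v^c)-a_c|&\le2\Gamma&&\text{if $c$ cuts $\alpha$}.
\end{aligned}
\end{equation}
At a cut, $\rho(z,v^c)\le3R$, and the new terms are $e^{\ii\theta C_{v^c}}z$ with $|\theta|\le2\pi L/R$. By Lemma~\ref{lem:geom}(c), they are within $6\pi L\le19L$ of $z$. This proves the claim. The last line of \eqref{eq:cases} then holds for the new terms as well. So every term $b_c\otimes z$ added to $y$ has $\rho(z,v^c)\le3R$.

\medskip\noindent\textbf{Error of one step.}
Let $f^\circ$ be $0$, $1$ or $h$ according to whether $c$ misses, covers or cuts $\alpha$. Put $F_c^\circ=f^\circ((C_{v^c}-a_c^2)/R)$. In all three cases the algorithm performs the step
\[
(y,r)\longmapsto\big(y+b_c\otimes F_c^\circ r,\ (I-F_c^\circ)r\big).
\]
Let $z$ be a term of $r$, and take $\nu$ from Lemma~\ref{lem:geom}(b) for the pair $z,v^c$. Except with probability $2e^{-L^2}$, we have $|\sqrt\nu-\rho(z,v^c)|\le L$. On this event, consider
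\[
u=\frac{\nu-a_c^2}{R}=(\sqrt\nu-a_c)\,\frac{\sqrt\nu+a_c}{R}.
\]
By \eqref{eq:cases}, $u\ge L$ for a miss, $u\le-L$ for a cover, and $|u|\le3\Gamma\cdot5$ for a cut. On the real line $|f(u)|\le e^{-u}$ and $|1-f(u)|\le e^u$. Together with Lemma~\ref{lem:filter}, this gives $|f(u)-f^\circ(u)|\le e^{-L}$ in each case. Moreover, $|f-f^\circ|\le7$ on all of $\R$. Hence
\[
\|(F_c-F_c^\circ)z\|\le e^{-L}+7\sqrt2\,e^{-L^2/2}\le2e^{-L}.
\]
Summing over the terms of $r$ yields
\begin{equation}\label{eq:step}
\|(F_c-F_c^\circ)r\|\le2N^4e^{-L}.
\end{equation}

\medskip\noindent\textbf{The isometry.}
Since $|f|^2+|1-f|^2=1$ on $\R$, we have $F_c^*F_c+(I-F_c)^*(I-F_c)=I$. Thus
\[
W_c(y,r)=\big(y+b_c\otimes F_cr,\ (I-F_c)r\big)
\]
is a linear isometry on the pairs with $y\in\operatorname{span}(b_1,\dots,b_{c-1})\otimes\cH$. Let $k$ be the final number of centers, and define $Vx=W_k\cdots W_1(0,x)$. This isometry does not depend on $\alpha$.

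By \eqref{eq:step}, applying $W_c$ to the algorithm's current pair differs from the algorithm's own step by at most $2\sqrt2\,N^4e^{-L}$. Once the algorithm stops we have $r=0$, and all later $W_c$ leave the pair unchanged. Isometries do not enlarge earlier errors, so
\[
\|(y_\alpha,0)-Vx_\alpha\|\le3kN^4e^{-L}\le3N^{-15}\le N^{-14}.\qedhere
\]
\end{proof}

\subsection{Analysis of the Coloring}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Consider one color class. The first coordinate of $z^{[\ell]}$ records isometrically the component in which no factor of the class is orthogonal to its $v_i$. The $i$-th block records isometrically the component in which only factor $i$ is orthogonal to $v_i$. Hence $A_{v,\chi}^*A_{v,\chi}$ is the orthogonal projection onto the sum of those $\cH_S$ for which $\chi$ is injective on $S$. It follows that
\[
\E_\chi B_{v,\chi}^*B_{v,\chi}=\psi(C_v)\,g(C_v)^2.
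\]
The function $\psi$ is nonincreasing, and $\psi(J)\ge1-J^2/(2\kappa)=1/2$. So $g^2\le2$, which gives the norm bound. Also $\psi g^2$ equals $1$ on $\{0,\dots,J\}$ and lies in $[0,1]$ elsewhere, which gives the two operator inequalities.

The function $g$ has period $J+1$. Its discrete Fourier expansion, computed once, is
\[
g(C_v)=\sum_{l=0}^J\widehat g_l\,e^{2\pi\ii lC_v/(J+1)}.
\]
By Lemma~\ref{lem:geom}(c), this turns $z$ into $J+1$ product tensors whose $i$-th factors are combinations of $z_i$ and $v_i$. The map $A_{v,\chi}$ sends each of them to one product tensor of order $\kappa$, in which every index $i$ contributes one block. The scalars $\prod_{i'\ne i}\zeta_{i'}$ are obtained from prefix and suffix products within the color classes, in total time $O(p+\kappa)$. This gives the stated sparsity and time.
\end{proof}

\end{document}
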